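# Estimation of a small observation-error variance in errors-in-variables regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** In nonparametric regression with normal errors in the explanatory variable, deconvolution estimators of the observation-error variance $\tau$ converge at logarithmic rates. We ask whether such rates are unavoidable when $\tau$ is small, and show that they are not. We assume that the mean has $\beta\ge2$ derivatives and is not flat, that the design density has $\beta-1$ derivatives on a compact interval, and that the observation error has an unknown distribution with $3\beta$ moments. The variance follows a model, such as the constant, polynomial or log-linear one, in which its maximum $t$ is at most a fixed multiple of its minimum. For any known measurement-error distribution we construct an estimator with error $O(n^{-1/2}+t^\beta)$. For normal measurement errors this is the minimax rate when $n^{-1/2}\le t\le(\log n)^{-2}$, root-$n$ estimation is possible if and only if $t=O(n^{-1/(2\beta)})$, and the smallest detectable variance is of order $n^{-1/2}$. For normal errors and fixed $t$, the same estimator attains the minimax rate $(\log\log n/\log n)^{2\beta}$.

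**Keywords:** Deconvolution, equation error, minimax rate, minimum distance, nonparametric regression, variance estimation.

**Short title.** Small variances.

## 1 Introduction

When the explanatory variable is observed exactly, a small observation error causes no special difficulty for variance estimation. In the model $Y=g(X)+\tau(X)^{1/2}\varepsilon$, differencing responses at neighbouring design points removes almost all of a smooth mean $g$, and what remains is proportional to $\tau^{1/2}$.

Matters are different in the errors-in-variables model, where we observe independent copies $(W_1,Y_1),\dots,(W_n,Y_n)$ of

$$W=X+U,\qquad Y=g(X)+\tau(X)^{1/2}\varepsilon. \tag{1.1}$$

Here $U$, $X$ and $\varepsilon$ are independent, $E(\varepsilon)=0$, $E(\varepsilon^2)=1$, and only the distribution of $U$ is known. Delaigle and Hall (2011) estimated $\tau$ by combining deconvolution estimators of $g$ and $g^2+\tau$. For parametric $\tau$ they obtained root-$n$ consistency when the characteristic function $\phi_U$ of $U$ decays polynomially and the unknown curves are sufficiently smooth. For normal $U$, deconvolution gives logarithmic rates (Fan and Truong, 1993). A small variance then seems out of reach, since it is the difference of two nearly equal quantities, both poorly estimated.

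In this paper we ask how the attainable accuracy depends on the size, $t=\sup\tau$, of the variance itself. Suppose that $g$ has $\beta\ge2$ derivatives and is not flat, that the design is compactly supported with $\beta-1$ derivatives, that $\varepsilon$ has $3\beta$ moments, and that $\tau$ follows a parametric model with $\sup\tau/\inf\tau$ bounded. We show that, whatever the distribution of $U$, one estimator has error of order at most

$$n^{-1/2}+\min\{t,\,(\log\log n/\log n)^2\}^{\beta}. \tag{1.2}$$

For example, if $\beta=4$ then root-$n$ estimation is possible as soon as $t=O(n^{-1/8})$. The mean need not be monotone, and $\varepsilon$ need not be symmetric. For normal $U$ and $t\ge n^{-1/2}$ we prove that (1.2) is the minimax rate. The exception is a narrow range of $t$ just above $(\log n)^{-2}$, where our bounds differ by at most a power of $\log\log n$.

Small variances matter in practice. Whether all the scatter about a curve is due to measurement error is the classical question of equation error (Fuller, 1987; Carroll and Ruppert, 1996). In astronomy the excess is called intrinsic scatter (Kelly, 2007). These problems are usually treated with a parametric mean. Under the conditions above, a variance of larger order than $n^{-1/2}$ can be detected, and estimated with vanishing relative error, without a parametric mean.

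Without measurement error, minimax variance estimation has been studied by Wang *et al.* (2008), Shen *et al.* (2020) and Aronow and Lopatto (2026). With measurement error, Song and Yuan (2026) test for constant variance at the root-$n$ rate, even for normal $U$, but their mean is parametric. Schennach and Hu (2013) and Gassiat *et al.* (2022) exploit the information that $Y$ carries about $X$ to identify the homoscedastic model when both error distributions are unknown.

Asymptotics in which the *measurement* error is small have been used by Fan (1992), Carroll and Hall (2004), Delaigle (2008) and Evdokimov and Zeleneev (2024). In our work that error is fixed. Closer in spirit are Durot and Mukherjee (2024), who let a response error of known distribution vanish in shuffled and unlinked regression. We know of no earlier study of how the rate for $\tau$ in (1.1) depends on $\tau$.

Section 2 defines the estimator, and section 3 gives upper and lower bounds. All proofs are in the appendix.

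## 2 Estimator of $\tau$

### 2.1 Background

For a function $w$ on $[0,1]$ with $k$ continuous derivatives, put $\|w\|=\sup|w|$ and $\|w\|_k=\max_{0\le j\le k}\|w^{(j)}\|$. Fix an integer $\beta\ge2$, a constant $L>1$ and a variance model $\mathcal T$. Write $P$ for a choice of $g$, $\tau$ and the distributions of $X$ and $\varepsilon$. Let $\mathcal P$ be the set of all $P$ with the following properties.

**Condition A:**

(A1) $X$ takes values in $[0,1]$, and has there a density $f$ with $\|f\|_{\beta-1}\le L$;

(A2) $\|g\|_\beta\le L$;

(A3) $\|fg'\|\ge1/L$;

(A4) $E|\varepsilon|^{3\beta}\le L$;

(A5) $\tau\in\mathcal T$ and $\|\tau\|\le L$.

The design may be uniform, or may have gaps. Condition (A3) asks for only one point at which neither $f$ nor $g'$ is small, and its location is unknown. We assume throughout that $\mathcal T$ satisfies:

**Condition B:**

(B1) $\mathcal T$ is a set of nonnegative, infinitely differentiable functions on $[0,1]$, which contains the constant 1 and is closed under multiplication by nonnegative constants;

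(B2) for some constant $C_0$, $\sup\tau\le C_0\inf\tau$ for all $\tau\in\mathcal T$;

(B3) for each $k\ge0$ and $\delta>0$ there is a constant $C_{k,\delta}$ such that $\|\tau-\tilde\tau\|_k\le C_{k,\delta}\sup_I|\tau-\tilde\tau|$ for all $\tau,\tilde\tau\in\mathcal T$ and all intervals $I\subseteq[0,1]$ of length $\delta$.

**Example 1** (Constant and polynomial variances)**.** Let $\mathcal T$ consist of the nonnegative functions $\theta_1+\theta_2x+\dots+\theta_px^{p-1}$ that satisfy (B2). Then (B3) follows from the equivalence of norms on polynomials of bounded degree.

**Example 2** (Log-linear variances)**.** Let $\mathcal T$ consist of 0 and the functions $\exp(\theta_1+\theta_2x+\dots+\theta_px^{p-1})$ that satisfy (B2). For nonzero $\tau$ and $\tilde\tau$, write $\tau-\tilde\tau=(\log\tau-\log\tilde\tau)\int_0^1\tau^v\tilde\tau^{1-v}dv$. The first factor is a polynomial. The second, like $\tau$ itself, has derivatives bounded by constant multiples of its minimum. This gives (B3).

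### 2.2 Estimator

Define

$$H_P(u,y)=E_P\{e^{iuW}1(Y\le y)\}=\phi_U(u)\,E_P\{e^{iuX}1(Y\le y)\},$$

and let $\widehat H(u,y)=n^{-1}\sum_je^{iuW_j}1(Y_j\le y)$. We compare such functions using the norm given by

$$\|H\|_*^2=\int\Big\{|H(0,y)|^2+\int_{-1}^1|H(u,y)|^2\,du\Big\}\frac{dy}{1+y^2}.$$

Choose $\widehat P\in\mathcal P$ so that

$$\|\widehat H-H_{\widehat P}\|_*\le\inf_{P\in\mathcal P}\|\widehat H-H_P\|_*+n^{-1/2}, \tag{2.1}$$

and let $\widehat\tau$ be the variance function of $\widehat P$. A measurable choice is the first element satisfying (2.1) in a fixed sequence that is dense in $\mathcal P$ for this distance.

This is a minimum-distance estimator in the sense of Wolfowitz (1957). It uses $\beta$, $L$ and $\mathcal T$, but it has no bandwidth and does not need to know how small $\tau$ is.

### 2.3 Motivation of the estimator

The following heuristic explains why a bounded range of frequencies $u$ can suffice. Suppose that $\tau$ is a small constant and $g$ has a smooth inverse $h$. Then

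$$W\approx h(Y)+U-h'(Y)\,\tau^{1/2}\varepsilon,\qquad \operatorname{var}(W\mid Y)-\operatorname{var}(U)\approx\tau\,h'(Y)^2 .$$

In this reversed regression $U$ is an error in the response, and need not be deconvolved. To reach accuracy $\tau^\beta$, however, the expansion must be taken to order $2\beta$ in $\tau^{1/2}$. Its terms involve the unknown cumulants of $\varepsilon$, and more derivatives than $g$ possesses. Moreover, $g$ need not be invertible, nor $\tau$ constant.

We therefore do not estimate these terms. Instead we show that two models with sufficiently different variances are separated by the expectation of one function of $(X,Y)$, which has only low frequencies in $X$.

The construction adapts several known devices. It starts from a square that almost vanishes on one regression curve, as in Lindsay's (1989) treatment of the common variance of a finite mixture. The square is corrected for observation error by a differential operator, as in Carroll and Hall (2004). It is then replaced by a Hermite interpolant with nodes on both curves, as in the moment comparisons of Wu and Yang (2020). An elementary case of Yomdin's (1983) quantitative Sard theorem bounds the number of nodes.

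## 3 Theoretical properties

Below, $C$ and $c$ denote positive constants that depend only on $\beta$, $L$, $\mathcal T$ and the distribution of $U$.

### 3.1 Properties of $\widehat\tau$, defined by (2.1)

The main step is a deterministic inequality, proved in appendix A.2.

**Theorem 3.1.** *Let $U$ have any distribution, and assume Condition B. Let $P,\tilde P\in\mathcal P$ have variance functions $\tau,\tilde\tau$, and put $d=\|H_P-H_{\tilde P}\|_*$. Then:*

*(i) $\|\tau-\tilde\tau\|\le C\,(d+\|\tau\|^\beta)$;*

*(ii) $\|\tau-\tilde\tau\|\le Cm^{-2\beta}+(Cm)^{4m}d^{2/5}$ for every integer $m\ge1$.*

Put $\rho_n=(\log\log n/\log n)^2$. The next two results are derived in appendix A.3.

**Theorem 3.2.** *Let $U$ have any known distribution, and assume Condition B. For all $n\ge3$ and $P\in\mathcal P$,*

$$\big(E_P\|\widehat\tau-\tau\|^2\big)^{1/2}\le C\big\{n^{-1/2}+\min(\|\tau\|,\rho_n)^\beta\big\}. \tag{3.1}$$

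In Example 1 the same bound holds for the coefficient vector $\theta$.

**Corollary 3.1.** *Under the conditions of Theorem 3.2, let $n^{1/2}t_n\to\infty$. Then $E_P\|\widehat\tau/\tau-1\|^2\to0$ uniformly over $P\in\mathcal P$ with $\|\tau\|\ge t_n$. Consider the test of $\tau\equiv0$ against $\|\tau\|\ge t_n$ that rejects when $\|\widehat\tau\|>t_n/2$. Both of its error probabilities tend to zero uniformly over $\mathcal P$.*

**Remark 1.** *Theorem 3.2 remains true if $\phi_U$, in the definition of $H_P$, is replaced by the empirical characteristic function $\widehat\phi_U$ of $n$ observations of $U$. This moves each $H_P$ by at most $(\pi\int_{-1}^1|\widehat\phi_U-\phi_U|^2)^{1/2}$, whose mean square is $O(n^{-1})$, so the proof in appendix A.3 is unaffected.*

### 3.2 Lower bounds for normal measurement errors

For $0<t\le L$ define

$$R_n(t)=\inf_{\check\tau}\ \sup_{P\in\mathcal P:\,\|\tau\|\le t}\big(E_P\|\check\tau-\tau\|^2\big)^{1/2},\qquad \rho_n(t)=\Big\{\frac{\log(2+t^{1/2}\log n)}{\log n}\Big\}^2,$$

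where the infimum is over all estimators. The proof of the next theorem, in appendix A.4, uses only constant variances.

**Theorem 3.3.** *Let $U$ be $\mathrm N(0,\sigma_U^2)$ with $\sigma_U>0$, assume Condition B, and let $L$ exceed a constant depending on $\beta$.*

*(i) For all sufficiently large $n$, and all $0<t\le L$,*

$$R_n(t)\ge c\big[\min(t,n^{-1/2})+\min\{t,\rho_n(t)\}^\beta\big].$$

*(ii) If $t_n>0$ and $n^{1/2}t_n\to0$, then for any test of $\tau\equiv0$ against $\|\tau\|\ge t_n$, the sum of the two maximal error probabilities over $\mathcal P$ is at least $1-o(1)$.*

*(iii) If (A3) is removed from the definition of $\mathcal P$, then $R_n(t)\ge c\min(t,\rho_n^\beta)$ for all sufficiently large $n$ and all $0<t\le L$.*

Combine part (i) with Theorem 3.2, using the estimator 0 when $t\le n^{-1/2}$. For each fixed $\delta>0$ we obtain

$$R_n(t)\asymp\begin{cases}t,& t\le n^{-1/2},\\ n^{-1/2},& n^{-1/2}\le t\le n^{-1/(2\beta)},\\ t^\beta,& n^{-1/(2\beta)}\le t\le(\log n)^{-2},\\ (\log\log n/\log n)^{2\beta},& (\log n)^{-2+\delta}\le t\le L.\end{cases} \tag{3.2}$$

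Between the last two ranges the bounds differ by at most a factor of order $(\log\log n)^{2\beta}$. In particular, $R_n(t_n)=O(n^{-1/2})$ if and only if $t_n=O(n^{-1/(2\beta)})$.

The term $t^\beta$ has a simple source. The mean can contain an oscillation with wavelength of order $t^{1/2}$ and amplitude of order $t^{\beta/2}$. The observation error can conceal this oscillation, whose square is then mistaken for variance. The ratio $\log\log n/\log n$ in the last line of (3.2) is familiar from deconvolution of compactly supported densities (Meister, 2007).

**Remark 2.** *Part (iii) shows that (A3) is essential. If $g$ may be flat then, for $t\le\rho_n^\beta$, no estimator improves on the order of risk of the estimator 0. Without measurement error a flat mean is the easiest case for variance estimation. Here it is the slope of $g$ that makes a small variance estimable.*

## 4 Conclusion

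Under Conditions A and B, the logarithmic cost of normal measurement error disappears as the observation error decreases, and the root-$n$ rate is reached while the variance is still much larger than $n^{-1/2}$.

Our results concern attainable rates. The minimisation at (2.1) is not convex, and we have not developed an algorithm for it or studied it numerically. We have not closed the gap in (3.2). Nor do we claim that (3.1) is sharp for every $U$: for fixed $\tau$, ordinary smooth errors and sufficiently smooth curves, the rate of Delaigle and Hall (2011) is faster.

## A Appendix

### A.1 Summary

In section A.2, Steps 1–3 identify functions of $(X,Y)$ whose expectations are controlled by $d$, Step 4 proves part (ii) of Theorem 3.1, and Steps 5–8 prove part (i). Sections A.3 and A.4 give the risk bounds.

Quantities belonging to $\tilde P$ carry a tilde, and $E$, $\tilde E$ denote the two expectations. The constants $C$ and $c$ may change from line to line. A subscript indicates further dependence on an order of differentiation. We put $K=2\beta-1$.

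### A.2 Proof of Theorem 3.1

Since $\|\tau-\tilde\tau\|\le L$, we may assume that $d$ is smaller than any given constant.

*Step 1: Expectations controlled by $d$.*

Choose $u_0\in(0,1]$ such that $|\phi_U|\ge\frac12$ on $[-u_0,u_0]$. Put

$$D(u)^2=\int|(H_P-H_{\tilde P})(u,y)|^2(1+y^2)^{-1}dy,$$

so that $d^2=D(0)^2+\int_{-1}^1D^2$. For a compactly supported Lipschitz function $\gamma$, write $[\gamma]^2=\int\gamma'(y)^2(1+y^2)\,dy$. Since $\gamma(Y)=-\int\gamma'(y)1(Y\le y)\,dy$,

$$\big|(E-\tilde E)\{e^{iuX}\gamma(Y)\}\big|\le2D(u)[\gamma],\qquad|u|\le u_0. \tag{A.1}$$

Let $k\ge1$. The average of $\sum_{|j|\le k}D(j\nu)^2$ over $\nu\in[u_0/(2k),u_0/k]$ is at most $Ck^2d^2$. Fix a value of $\nu$ for which this bound holds, and put $\zeta(x)=\nu^{-1}\sin(\nu x)$. On $[0,1]$ we have $\cos1\le\zeta'\le1$, so each derivative of $\zeta$ and of its inverse is bounded uniformly in $k$.

For $0\le l\le k$, $\zeta^l$ is a combination of the functions $e^{ij\nu x}$, $|j|\le k$, with coefficients whose absolute values sum to $\nu^{-l}$. Hence

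$$\big|(E-\tilde E)\{\zeta(X)^l\gamma(Y)\}\big|\le(Ck)^{k+1}d\,[\gamma],\qquad0\le l\le k. \tag{A.2}$$

For $j=0,1,2$ and $R\ge1$, let $\gamma(y)$ be $y^j$ cut off smoothly between $|y|=R$ and $|y|=2R$. Then $[\gamma]\le CR^{5/2}$, and $|Y^j-\gamma(Y)|$ has expectation at most $CR^{-2}$ in both models. Taking $R=d^{-1/5}$, or letting $R\to\infty$ if $d=0$, gives

$$\big|(E-\tilde E)\{\zeta(X)^lY^j\}\big|\le(Ck)^{k+1}d^{2/5},\qquad0\le l\le k,\quad j=0,1,2. \tag{A.3}$$

The same truncation in (A.1) shows that the Fourier transforms of $f-\tilde f$ and $fg-\tilde f\tilde g$ tend to zero in $L^2[-u_0,u_0]$ as $d\to0$. These functions are uniformly bounded and uniformly Lipschitz on $[0,1]$. Any uniform limit of them, as $d\to0$, has an entire Fourier transform vanishing on an interval, and so is zero. By the Arzelà–Ascoli theorem,

$$\|f-\tilde f\|+\|fg-\tilde f\tilde g\|\to0\quad\text{as }d\to0,\text{ uniformly in }P,\tilde P. \tag{A.4}$$

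*Step 2: Choice of an interval.*

By (A1)–(A3) there is an interval $I_0$ of length at least $c$ on which $f\ge c$ and $|g'|\ge c$. For an integer $N$, let $\mathcal B$ consist of $g(0)$, $g(1)$, the values $g(x)$ for which $|g'(x)|\le1/N$, and the corresponding values for $\tilde g$.

Divide $[0,1]$ into $N$ equal cells. If $|g'|\le1/N$ somewhere in a cell, the image of that cell under $g$ has length at most $(L+1)N^{-2}$, and likewise for $\tilde g$. Thus $\mathcal B$ is covered by $2N+4$ intervals of that length. The points within $N^{-2}$ of $\mathcal B$ therefore form a set of measure at most $C/N$.

Take $N$ to be a sufficiently large constant, and put $r=N^{-2}/4$. There is then a point $x_0$ in the middle third of $I_0$ such that, with $y_0=g(x_0)$, the interval $J=[y_0-4r,y_0+4r]$ does not meet $\mathcal B$.

Each component of $g^{-1}(J)$ is a closed subinterval of $(0,1)$ on which $|g'|>1/N$. It is therefore mapped bijectively onto $J$, and has length at least $8r/L$. The same holds for $\tilde g$. Let $h_1,\dots,h_M:J\to[0,1]$ be all the inverse branches of $g$ and $\tilde g$. Then $1\le M\le C$, $|h_i'|\le N$, and

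$$\min_i|x-h_i(y)|\le C\min\{|y-g(x)|,\,|y-\tilde g(x)|\}\quad\text{for }x\in[0,1],\ |y-y_0|\le3r. \tag{A.5}$$

Indeed, if $g(x)\in J$ then $x=h_i\{g(x)\}$ for some $i$, and otherwise $|y-g(x)|\ge r$. The argument for $\tilde g$ is the same.

By (A.4), for small $d$ there is a closed interval $I$ around $x_0$, of length at least $c$, on which

$$|g-y_0|\le r,\qquad|\tilde g-y_0|\le r,\qquad\min(f,\tilde f,|g'|,|\tilde g'|)\ge c. \tag{A.6}$$

The bound on $\tilde g'$ holds because $\tilde g(I)\subseteq J$.

Let $\kappa_j$ be the $j$th cumulant of $\varepsilon$, and put

$$\Delta_j=(\kappa_j\tau^{j/2}-\tilde\kappa_j\tilde\tau^{j/2})/j!,\qquad2\le j\le K.$$

In particular, $\Delta_2=(\tau-\tilde\tau)/2$. We claim that, for intervals $I'\subseteq[0,1]$ with length bounded below by a constant,

$$\|\Delta_j\|_\beta\le C\sup_{I'}|\Delta_j|. \tag{A.7}$$

Up to sign, $j!\,\Delta_j$ is the sum or the difference of $\tau_1^{j/2}$ and $\tau_2^{j/2}$, where $\tau_1=|\kappa_j|^{2/j}\tau$ and $\tau_2=|\tilde\kappa_j|^{2/j}\tilde\tau$ belong to $\mathcal T$. By Condition B, every convex combination $w$ of $\tau_1$ and $\tau_2$ satisfies $\|w\|_k\le C_k\inf w$. So does any fixed nonnegative power of $w$. This proves (A.7) for the sum. The difference equals $\tau_1-\tau_2$ multiplied by

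$$w=\frac j2\int_0^1\{v\tau_1+(1-v)\tau_2\}^{j/2-1}dv,$$

and again $\|w\|_\beta\le C\inf w$. In this case (A.7) follows from (B3).

By (A.7), we can shrink $I$ around a point where $|\Delta_j|$ is largest in $I$, successively for $j=2,\dots,K$, keeping its length at least $c$, so that

$$\text{each }\Delta_j\text{ has constant sign on }I,\text{ and }|\Delta_j|\ge c\|\Delta_j\|_\beta\text{ on }I. \tag{A.8}$$

Properties (A.5)–(A.8) are symmetric in $P$ and $\tilde P$. So are part (ii) of the theorem and (A.10) below. In proving those two statements we may therefore assume that $\Delta_2\le0$ on $I$.

Fix a smooth function $a$, supported in the interior of $I$ and equal to 1 on its middle half, with $\|a\|_k\le C_k$.

*Step 3: Functions that need not have low frequency.*

Let $F(x,y)$ be smooth, vanish for $x\notin I$, and satisfy $|\partial_x^iF|+|\partial_x^i\partial_yF|\le C_i$ for all $i\ge0$. We show that

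$$\big|(E-\tilde E)F(X,Y)\big|\le C(d+\sigma^{2\beta}),\qquad\text{where }\sigma^2=\max(\|\tau\|,\|\tilde\tau\|). \tag{A.9}$$

Take $\zeta$ as in Step 1, with $k=2\beta M\le C$. For $y\in J$, regard $F(\cdot,y)$ as a function of $\zeta$. Let $\Pi(x,y)=\sum_{l<k}\gamma_l(y)\zeta(x)^l$ be its Hermite interpolant at the nodes $\zeta\{h_i(y)\}$, each repeated $2\beta$ times. Multiplicities are added when nodes coincide.

By the Hermite–Genocchi formula, a divided difference of order $l$ is the integral, over a fixed simplex, of the $l$th derivative at convex combinations of the nodes. Newton's form of the interpolant therefore shows that each $\gamma_l$ is bounded by $C$ and has Lipschitz constant at most $C$. The remainder satisfies $|F-\Pi|\le C\prod_i|x-h_i(y)|^{2\beta}$.

Let $\chi(y)$ equal 1 for $|y-y_0|\le2r$ and 0 for $|y-y_0|\ge3r$, and be linear in between. Write $F-\chi\Pi=(1-\chi)F+\chi(F-\Pi)$. By (A.6), the first term vanishes unless $y$ is at distance at least $r$ from both $g(x)$ and $\tilde g(x)$. Applying (A.5) to the second term, we obtain

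$$|F-\chi\Pi|\le C\min\{|y-g(x)|,\,|y-\tilde g(x)|\}^{2\beta}$$

on $[0,1]\times\mathbb R$. The right-hand side has expectation at most $C\sigma^{2\beta}$ in both models. Also $|(E-\tilde E)(\chi\Pi)|\le Cd$, by (A.2). This proves (A.9).

*Step 4: Proof of part (ii).*

Now take $\zeta$ as in Step 1 with $k=3m$. By Jackson's theorem there are polynomials $g_m$, $w_m$, $\tau_m$ in $\zeta$, of degree at most $m$, such that

$$\|g_m-g\|\le Cm^{-\beta},\qquad\|w_m-a^2\|+\|\tau_m-\tilde\tau\|\le Cm^{-2\beta}.$$

After adding $Cm^{-2\beta}$ to $w_m$, we may assume that $w_m\ge0$. Put $F_m=w_m(X)[\{Y-g_m(X)\}^2-\tau_m(X)]$. By (A.6) and (A.8),

$$EF_m=\int w_m\{\tau-\tau_m+(g-g_m)^2\}f\le-c\|\tau-\tilde\tau\|+Cm^{-2\beta},$$

whereas $\tilde EF_m\ge\int w_m(\tilde\tau-\tau_m)\tilde f\ge-Cm^{-2\beta}$.

A polynomial of degree at most $3m$ that is bounded by $C$ on $[0,\sin1]$ has coefficients whose absolute values sum to at most $C^m$. Hence (A.3) gives $|(E-\tilde E)F_m|\le(Cm)^{4m}d^{2/5}$, and part (ii) follows.

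*Step 5: A smoothed inverse of $g$.*

Our remaining goal is to show that

$$\Lambda\equiv\sum_{j=2}^K\|\Delta_j\|_\beta\le C(d+\sigma^{2\beta}). \tag{A.10}$$

Since $\Lambda\le C\sigma^2$, we may assume that $\sigma$ is positive and smaller than any given constant. Put $s=\tau^{1/2}/\sigma$ and $\tilde s=\tilde\tau^{1/2}/\sigma$, so that $\|s\|_k+\|\tilde s\|_k\le C_k$. Let $g_v=g+vs$. There is a constant $v_0>0$ such that $|g_v'|\ge c$ on $I$ whenever $|v|\le v_0$.

Suppose that $G(x,y)$ is smooth and vanishes when $x$ is outside the support of $a$. For $|v|\le v_0$ and $0\le p\le\beta-1$,

$$\Big|\int B(x)\,(\partial_y^pG)\{x,g_v(x)\}\,dx\Big|\le C\|B\|_p\max_{i\le p}\sup|\partial_x^iG|. \tag{A.11}$$

This follows by induction on $p$. Along the curve $y=g_v(x)$, integration by parts gives

$$\int B\,\partial_y^pG=-\int(B/g_v')'\,\partial_y^{p-1}G-\int(B/g_v')\,\partial_y^{p-1}\partial_xG,$$

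and $1/g_v'$ has $\beta-1$ bounded derivatives on $I$.

Extend the inverse of $g|_I$ to a function $h$ on $\mathbb R$ whose derivatives of orders $0,\dots,\beta$ are bounded by $C$. Let $\eta$ be the convolution of $h$ with a smooth, compactly supported kernel of order $\beta$ and bandwidth $\sigma$. Then

$$|\eta-h|\le C\sigma^\beta,\qquad|\eta'-h'|\le C\sigma,\qquad|\eta^{(j)}|\le C_j(1+\sigma^{\beta-j}). \tag{A.12}$$

Put $\xi(x,y)=x-\eta(y)$, so that $|\xi\{x,g(x)\}|\le C\sigma^\beta$ on $I$. For $2\le j\le K$ and $2\le k\le2K-2$, define

$$T_{jk}(w)=\int w(x)\,a(x)^2f(x)\,(\partial_y^j\xi^k)\{x,g(x)\}\,dx.$$

We claim that

$$\begin{aligned}|T_{jk}(w)|&\le C\|w\|_\beta&&\text{if }k<j,\\ \Big|T_{jj}(w)-j!\int wa^2f\,(-g')^{-j}\Big|&\le C\sigma\|w\|,\\ |T_{jk}(w)|&\le C\sigma\|w\|&&\text{if }k>j.\end{aligned} \tag{A.13}$$

The derivative $\partial_y^j\xi^k$ is a linear combination of terms $\xi^{k-l}\eta^{(i_1)}\cdots\eta^{(i_l)}$, where $l\le k$, $i_1\ge\dots\ge i_l\ge1$ and $i_1+\dots+i_l=j$. Since $j\le2\beta-1$, the product of derivatives of $\eta$ is $O(\sigma^{1-\beta})$. Terms with $l<k$ are therefore $O(\sigma)$ at $y=g(x)$. If $k>j$ there are no other terms. If $k=j$ the only other term is $j!(-\eta')^j$. This gives the last two lines of (A.13).

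It remains to bound the terms with $l=k<j$. Those with $i_1\le\beta$ are bounded. If $i_1>\beta$, apply (A.11) with

$$v=0,\qquad p=i_1-\beta,\qquad G=a(x)\eta^{(\beta)}(y),\qquad B=waf\cdot(\eta^{(i_2)}\cdots\eta^{(i_k)})\circ g.$$

We have $\|B\|_p\le C\|w\|_\beta$, because $i_2+p\le j-\beta<\beta$. This completes the proof of (A.13).

*Step 6: A square that detects all the $\Delta_j$.*

Let $A>1$ be a constant, and put $q_2=1$. For $3\le j\le K$ put $q_j=\pm A^{j-2}$, with the sign chosen so that $q_j\Delta_j(-g')^{-j}\le0$ on $I$. This inequality also holds for $j=2$. By (A.6), (A.8) and (A.13),

$$\sum_{k=2}^jq_kT_{jk}(\Delta_j)\le A^{j-2}\big(-c+CA^{-1}+C\sigma\big)\|\Delta_j\|_\beta, \tag{A.14}$$

where $c$ and $C$ do not depend on $A$. Fix $A$ so large that $CA^{-1}\le c/2$.

Let $q(z)$ equal $z$ times the Taylor polynomial at 0, of degree $K-2$, of $(\sum_{k=2}^Kq_kz^{k-2})^{1/2}$. Then $q(z)^2=\sum_{k=2}^{2K-2}q_kz^k$, where $q_2,\dots,q_K$ are as above and the other coefficients are bounded by $C$. Define $\psi(x,y)=a(x)\,q\{\xi(x,y)\}$. By (A.12),

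$$|\psi\{x,g(x)\}|\le C\sigma^\beta,\qquad|\partial_x^i\partial_y^j\psi|+|\partial_x^i\partial_y^j(\psi^2)|\le C_{ij}(1+\sigma^{\beta-j}). \tag{A.15}$$

Let $\delta_j(x)$ be the coefficient of $z^j$ in $\exp\{\sum_{l=2}^K\Delta_l(x)z^l\}$. Then $\delta_0=1$, $\delta_1=0$, and

$$\|\delta_j-\Delta_j\|_\beta\le C\Lambda^2\le C\sigma^2\Lambda,\qquad2\le j\le K.$$

From (A.13) and (A.14) we deduce that, for small $\sigma$,

$$S\equiv\sum_{j=2}^KE\big[\delta_j(X)\,(\partial_y^j\psi^2)\{X,g(X)\}\big]=\sum_{j=2}^K\sum_{k=2}^{2K-2}q_kT_{jk}(\delta_j)\le-c\Lambda. \tag{A.16}$$

*Step 7: Correcting for the observation error of $\tilde P$.*

Let $b_j$ be the coefficient of $z^j$ in $\exp(-\sum_{l=2}^K\tilde\kappa_lz^l/l!)$, and put

$$F(x,y)=\sum_{j=0}^Kb_j\,\sigma^j\,\tilde s(x)^j\,(\partial_y^j\psi^2)(x,y).$$

By (A.15), $F$ satisfies the conditions of Step 3. Write $\psi_0(x)=\psi\{x,g(x)\}$ and $\mu=E|\psi_0(X)|$. We shall prove that

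$$\big|EF(X,Y)-E\psi_0(X)^2-S\big|\le C(\sigma^{2\beta}+\sigma^\beta\mu). \tag{A.17}$$

Since $X$ and $\varepsilon$ are independent, $EF(X,Y)=\sum_jb_j\sigma^jE\Psi_j(\sigma\varepsilon)$, where

$$\Psi_j(v)=\int f\tilde s^j\,(\partial_y^j\psi^2)\{x,g_v(x)\}\,dx.$$

Put $B_j=f\tilde s^js^{2\beta-j}$. Then $\|B_j\|_{\beta-1}\le C$ and $\Psi_j^{(2\beta-j)}(v)=\int B_j\,(\partial_y^{2\beta}\psi^2)\{x,g_v(x)\}\,dx$. We claim that, for all real $v$,

$$|\Psi_j^{(2\beta-j)}(v)|\le C\{1+(|v|/\sigma)^\beta+\sigma^{-\beta}\mu\}. \tag{A.18}$$

For $|v|>v_0$ this follows from (A.15). For $|v|\le v_0$, Leibniz's rule reduces it to bounding the integrals $\int B_j\,\partial_y^i\psi\,\partial_y^{2\beta-i}\psi$ along $y=g_v(x)$, for $0\le i\le\beta$.

If $i\ge1$, apply (A.11) with $p=\beta-i$, $G=\partial_y^\beta\psi$ and $B=B_j\cdot(\partial_y^i\psi)(x,g_v)$. Only $y$-derivatives of order at most $\beta$ occur in the resulting bound, so the integral is $O(1)$.

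If $i=0$, write

$$\psi(x,g_v)=\psi_0(x)+v\,s(x)\int_0^1(\partial_y\psi)(x,g_{zv})\,dz.$$

The first term contributes at most $C\sigma^{-\beta}\mu$. The second has $\|\cdot\|_{\beta-1}$ norm at most $C|v|$. By (A.11), with $p=\beta-1$ and $G=\partial_y^{\beta+1}\psi$, it contributes at most $C|v|/\sigma$. This proves (A.18).

Now expand $\Psi_j(\sigma\varepsilon)$ about 0, to degree $K-j$. By (A.18) and (A4), the expected remainder, multiplied by $\sigma^j$, is at most

$$C\sigma^{2\beta}E\{|\varepsilon|^{2\beta-j}(1+|\varepsilon|^\beta+\sigma^{-\beta}\mu)\}\le C(\sigma^{2\beta}+\sigma^\beta\mu).$$

The Taylor polynomials contribute

$$\sum_{i+j\le K}\int f\;b_j\tilde\tau^{j/2}\,\frac{E(\varepsilon^i)\,\tau^{i/2}}{i!}\,(\partial_y^{i+j}\psi^2)\{x,g(x)\}\,dx.$$

By the definition of cumulants, $\sum_{i+j=l}b_j\tilde\tau^{j/2}E(\varepsilon^i)\tau^{i/2}/i!=\delta_l$ for $l\le K$. The last display therefore equals $E\psi_0(X)^2+S$, which proves (A.17).

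*Step 8: Conclusion.*

By (A.15)–(A.17), $EF\le-c\Lambda+C\sigma^{2\beta}$.

The proof of (A.17) used the derivative bounds in (A.15), but not the smallness of $\psi_0$. In view of (A.6) it applies equally under $\tilde P$, with the same $F$ and with $\tilde f,\tilde g,\tilde s$ in place of $f,g,s$. There the cumulants cancel, so $S$ is replaced by 0. With $\tilde\mu=\tilde E|\psi\{X,\tilde g(X)\}|$, we obtain

$$\tilde EF\ge\tilde\mu^2-C\sigma^\beta\tilde\mu-C\sigma^{2\beta}\ge-C\sigma^{2\beta}.$$

These two bounds and (A.9) give (A.10). Hence $\|\tau-\tilde\tau\|\le C(d+\sigma^{2\beta})$, for either ordering of $P$ and $\tilde P$.

If $\|\tilde\tau\|\le2\|\tau\|$, this is part (i). Otherwise $\sigma^2\le2\|\tau-\tilde\tau\|$, and part (ii) shows that $\|\tau-\tilde\tau\|$ is as small as we please when $d$ is small. Since $\beta\ge2$, the term $C\sigma^{2\beta}$ is then at most $\frac12\|\tau-\tilde\tau\|$, and again part (i) follows. ∎

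### A.3 Proof of Theorem 3.2 and Corollary 3.1

For each $(u,y)$, $\widehat H(u,y)$ is unbiased for $H_P(u,y)$, with variance at most $n^{-1}$. Therefore $E\|\widehat H-H_P\|_*^2\le3\pi/n$. By (2.1),

$$d\equiv\|H_{\widehat P}-H_P\|_*\le2\|\widehat H-H_P\|_*+n^{-1/2},$$

and so $E(d^2)\le C/n$.

Part (i) of Theorem 3.1 now bounds the left-hand side of (3.1) by $C(n^{-1/2}+\|\tau\|^\beta)$. In part (ii) take $m=\lceil\log n/(25\log\log n)\rceil$. Then $(Cm)^{4m}=n^{4/25+o(1)}$ and $\{E(d^{4/5})\}^{1/2}\le Cn^{-1/5}$, so the left-hand side is also at most $C\rho_n^\beta$. This proves (3.1).

If $\|\tau\|\ge t_n$ then, by (3.1) and (B2),

$$(E\|\widehat\tau/\tau-1\|^2)^{1/2}\le C\big(n^{-1/2}t_n^{-1}+\rho_n^{\beta-1}\big)\to0.$$

If $\tau\equiv0$ then $E\|\widehat\tau\|^2\le C/n$. The statement about the test follows from Markov's inequality. ∎

### A.4 Proof of Theorem 3.3

We use Le Cam's two-point method. If the laws of the sample under two models are within total variation distance $\frac12$, then every estimator has maximal root mean squared error at least $c\|\tau-\tilde\tau\|$.

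Let $p$ be a fixed density, supported in $[\frac14,\frac12]$, whose square root is infinitely differentiable on $\mathbb R$. Every design density below is a mixture of translates of $p$, and so satisfies (A1) for large $L$. In Steps 1 and 2 we have $g'\ge\frac12$, so (A3) holds too.

*Step 1: The term $\min(t,n^{-1/2})$, and part (ii).*

Let $0<b\le\frac14$. In the first model $X$ has density $\frac12\{p(x+b)+p(x-b)\}$ and $Y=X$, so that $\tau\equiv0$. In the second, $X$ has density $p$ and $Y=X+b\varepsilon$, where $\varepsilon=\pm1$ with equal probabilities. The law of $Y$ is the same in both models.

Given $Y=y$, the variable $W-y$ is $\mathrm N(0,\sigma_U^2)$ in the first model. In the second it is a mixture of $\mathrm N(\pm b,\sigma_U^2)$, with weights $\frac12\{1\pm\lambda(y)\}$, where

$$\lambda(y)=\frac{p(y+b)-p(y-b)}{p(y+b)+p(y-b)}.$$

The chi-squared divergence for one observation is therefore

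$$\cosh(b^2/\sigma_U^2)-1+E\{\lambda(Y)^2\}\sinh(b^2/\sigma_U^2).$$

This is at most $Cb^4$, because $E\lambda(Y)^2\le\int\{p(y+b)^{1/2}-p(y-b)^{1/2}\}^2dy\le Cb^2$. For $n$ observations the divergence is at most $\exp(Cnb^4)-1$.

Taking $b^2=\min(t,cn^{-1/2})$, with $c$ small, gives $R_n(t)\ge c\min(t,n^{-1/2})$. Taking $b^2=t_n$ proves part (ii).

*Step 2: The second term in part (i).*

By Step 1 we may assume that $t\ge n^{-1/2}$. As in Wang *et al.* (2008), we exchange an oscillation of the mean for extra variance. For a large constant $A$, put

$$z=2+t^{1/2}\log n,\qquad\omega=A\Big(t^{-1/2}+\frac{\log n}{\log z}\Big),\qquad m=\Big\lfloor\frac{\omega}{4\pi}\Big\rfloor,\qquad b=\omega^{-\beta},\qquad\sigma^2=\frac t2.$$

Let $X=X_0+V_1+\dots+V_m$, where $X_0$ has density $p$ and the $V_j$ are uniform on $[0,2\pi/\omega]$. Then $X\in[0,1]$. Let $\Theta$ be uniform on $[0,2\pi]$.

Let $\varepsilon_0$ be symmetric, with unit variance, all moments finite, and a characteristic function $\phi_0$ that vanishes outside an interval $[-s_0,s_0]$. For example, its density can be a rescaled square of the Fourier transform of a smooth, even, compactly supported function. Take all these variables to be independent, and consider the models

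$$Y=\{X+b\cos(\omega X)\}+\sigma\varepsilon_0,\qquad Y=X+(b\cos\Theta+\sigma\varepsilon_0).$$

Their variances are $\sigma^2$ and $\sigma^2+b^2/2$. Both are at most $t$, and for large $L$ both models belong to $\mathcal P$.

Write $e^{ivb\cos\theta}=\sum_kc_k(v)e^{ik\theta}$, where $|c_k|\le1$. The two characteristic functions of $(W,Y)$ differ, at $(u,v)$, by

$$\phi_U(u)\,\phi_0(\sigma v)\sum_{k\ne0}c_k(v)\,\phi_X(u+v+k\omega). \tag{A.19}$$

This vanishes for $|v|>s_0/\sigma$, and is always at most $2\phi_U(u)$ in absolute value.

Put $T=4(\log n)^{1/2}/\sigma_U$ and $Q=T+s_0/\sigma$. Since $2\le z\le C\log n$, both $\omega t^{1/2}$ and $\omega(\log n)^{-1/2}$ are at least $cAz^{1/3}$. For large $A$ it follows that $\omega/(2Q)\ge z^{1/3}$ and $m\ge12\log n/\log z$. Thus $(2Q/\omega)^m\le n^{-4}$.

For $|x|\le Q$ and $k\ne0$,

$$|\phi_{V_1}(x+k\omega)|=\frac{|\sin(\pi x/\omega)|}{\pi|k+x/\omega|}\le\frac{2Q}{\omega|k|}.$$

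Hence (A.19) is at most $4n^{-4}$ in absolute value when $|u|\le T$. Also $\int_{|u|>T}\phi_U\le Cn^{-8}$ and $\sigma^{-1}\le2n^{1/4}$. By Fourier inversion, the two densities of $(W,Y)$ differ by at most $Cn^{-3}$.

Both models have bounded fourth moments, and so give probability at most $Cn^{-2}$ to the complement of $[-n^{1/2},n^{1/2}]^2$. Their total variation distance is therefore $O(n^{-2})$ for one observation, and $O(n^{-1})$ for the sample. Consequently

$$R_n(t)\ge cb^2\ge c\min\{t,\rho_n(t)\}^\beta,$$

which completes the proof of part (i).

*Step 3: Proof of part (iii).*

Take $\omega$ and $X$ as in Step 2 with $t=1$, so that $\omega\asymp\rho_n^{-1/2}$. For the given $t$, let $b^2=\min(t/2,\omega^{-2\beta})$, and compare

$$Y=b\cos(\omega X)+b\varepsilon_0,\qquad Y=b(\cos\Theta+\varepsilon_0).$$

These models satisfy Condition A except for (A3), and have variances $b^2$ and $3b^2/2$. The characteristic functions of $(W,Y/b)$ differ by (A.19) with $b=\sigma=1$, and with $\phi_X(u+k\omega)$ in place of $\phi_X(u+v+k\omega)$. The bounds in Step 2 apply, and give $R_n(t)\ge cb^2\ge c\min(t,\rho_n^\beta)$. ∎
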